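\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\BM}{\mathrm{BM}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\allowdisplaybreaks

\title{From variances of sums to concentration of polynomials:\\ a Gaussian comparison theorem for dependent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch means and many other estimators of the variance of a dependent average are quadratic forms in the data. Exponential error bounds for such forms, and for polynomials of higher degree, are usually derived from independence, uniform mixing or a functional inequality. We show that a variance bound is enough, provided that it is robust. We consider bounded or sub-Gaussian variables for which the variance of any sum of one-variable functions is at most a constant times the sum of their squared norms, both under the given law and after each variable is slightly tilted. Nothing else is assumed about the dependence. We prove that every centred polynomial is then dominated in the convex order by an explicit Gaussian chaos, with constants free of the dimension. The Hanson--Wright inequality and Lata{\l}a's moment bounds follow. For random signs, the assumption says that the covariance matrix stays bounded under small external fields, and it is necessary if the conclusion is to persist under such fields. For bounded variables, it holds whenever the partition function does not vanish under small complex tilts. The theorem applies to ferromagnetic Ising models in a uniformly positive field, on any graph and at any temperature, and to strongly Rayleigh measures and random bases of matroids. It also gives a finite-sample error bound for the batch means estimator for bounded functions of geometrically ergodic chains, without reversibility and from almost every starting point.
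\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) approximates an expectation $E_\pi f$ by the average of $f$ along a Markov chain $(X_t)$ with invariant distribution $\pi$. The error of this average is governed by the MCMC variance
\[
\sigma_f^2=\gamma_0+2\sum_{\ell\ge1}\gamma_\ell,\qquad \gamma_\ell=\cov_\pi\big(f(X_0),f(X_\ell)\big),
\]
which has to be estimated from the same run. A standard method \cite{FJ} splits $n=ab$ iterations into $a$ batches of length $b$. If $\bar f_{(k)}$ is the mean of the $k$th batch and $\bar f$ is the overall mean, the batch means estimator is
\begin{equation}\label{bm}
\hat\sigma^2_{\BM,f}=\frac{b}{a-1}\sum_{k=1}^a\big(\bar f_{(k)}-\bar f\big)^2 .
\end{equation}

Chakraborty, Bhattacharya and Khare \cite{CBK} asked how accurate this estimator is. They showed that $\sqrt a\,(\hat\sigma^2_{\BM,f}-\sigma_f^2)$ is asymptotically $\mathrm N(0,2\sigma_f^4)$ when the chain is stationary, reversible and geometrically ergodic, $f$ has eight moments, $a,b\to\infty$ and $\sqrt a/b\to0$. For a run of fixed length, Moulines, Naumov and Samsonov \cite{MNS}, building on \cite{AC}, bound the moments of the overlapping version of \eqref{bm} under uniform ergodicity. Sums along a chain are much better understood; see, for example, \cite{DG,NRR}.

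A more basic question lies behind these results. The quantity $\sigma_f^2$ describes the fluctuations of a \emph{linear} statistic, while the accuracy of its estimator concerns a \emph{quadratic} one. When does control of the first give control of the second? It does not always do so. If $\xi,\epsilon_1,\dots,\epsilon_m$ are independent signs, then $\epsilon_1,\xi\epsilon_1,\dots,\epsilon_m,\xi\epsilon_m$ are uncorrelated, and all their weighted sums are sub-Gaussian. Yet the products of the $m$ pairs add up to $m\xi$. This defect can be detected by linear statistics, however, because their variances become large once the law is slightly perturbed. We prove that this is always so: polynomials can fail to concentrate only if some small tilt of the law destroys the variance bound for sums.

For independent sub-Gaussian variables, quadratic forms obey the Hanson--Wright inequality \cite{HW,RV}. Lata{\l}a \cite{Lat} found the moments of Gaussian chaos of any degree, and Adamczak and Wolff \cite{AW} transferred his bounds to independent sub-Gaussian variables and to laws with a logarithmic Sobolev inequality. Results under dependence typically start from concentration for a large class of nonlinear functions. Thus convex concentration, which holds for bounded uniformly mixing sequences \cite{Sam}, implies the Hanson--Wright inequality \cite{Ada}. Polynomials of Ising models have been treated at high temperature, through contraction or a logarithmic Sobolev inequality \cite{DDK,GLP,GSS,AKPS}. Among negatively dependent laws, polynomial bounds are proved in \cite{AP} for independent Bernoulli variables conditioned on their sum.

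Covariance bounds under external fields are also a familiar hypothesis, but usually for fields of every size. Spectral independence \cite{ALO,CLVa} requires them after arbitrary variables have been pinned. Eldan and Shamir \cite{ES} require them under all linear tilts of a law on $\{-1,1\}^n$, and obtain a variance of order $n^{2-c}$ for Lipschitz functions. Information about small complex fields, in the form of a zero-free region, has been used to obtain limit theorems and concentration for counts \cite{LPRS,LY26}.

Our main result, Theorem~\ref{main}, uses only variances of sums and only small tilts. It applies to bounded or sub-Gaussian variables and needs no Markov property, graph or ordering of the variables. It compares each polynomial with a Gaussian chaos in the convex order, so that Gaussian upper bounds for moments and exponential moments carry over, also for vector-valued polynomials. We are not aware of an earlier result of this kind, even in degree two. One consequence (Theorem~\ref{zerofree}) is that, for bounded variables, a zero-free neighbourhood of the origin alone gives concentration in every degree. Through the Lee--Yang theorem this reaches Ising models at low temperature, where the Gibbs sampler may mix exponentially slowly and the usual functional inequalities fail. The proof constructs a strongly log-concave vector that imitates the data plus Gaussian noise up to a given order, while acting on the data only through small tilts.

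Section~\ref{secmain} contains the two theorems and their proofs. Section~\ref{secill} illustrates them on toy examples that show the role of the assumptions, on spin systems and random subsets, and on the estimator \eqref{bm}. Three supporting propositions are proved in the Appendix.

\section{A Gaussian Comparison Theorem for Polynomials}\label{secmain}

We begin with notation. The Euclidean norm is $|\cdot|$, and $\|A\|$ and $\|A\|_{\HS}$ are the operator and Hilbert--Schmidt norms of a matrix. The letter $C$ denotes an absolute constant that may change from line to line.

Let $V=(V_1,\dots,V_n)$ be a random vector made of blocks $V_t\in\R^{m_t}$, and put $N=\sum_t m_t$. Scalar variables correspond to $m_t=1$. For a Borel function $g$ of one block, define
\[
\omega(v)=\max\{1,|v|^2\},\qquad \|g\|_\omega=\sup_v\frac{|g(v)|}{\omega(v)} .
\]
The supremum may be restricted to any Borel set in which the block takes its values. In particular, $\|g\|_\omega$ is the supremum norm when $|V_t|\le1$.

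A \emph{tilt} is a family $w=(w_1,\dots,w_n)$ of such functions, with size $\|w\|_\omega=\max_t\|w_t\|_\omega$. Its partition function and the tilted expectation are
\[
\Xi(w)=E\exp\Big(\sum_t w_t(V_t)\Big),\qquad
E^w g(V)=\frac{1}{\Xi(w)}\,E\Big[g(V)\exp\Big(\sum_t w_t(V_t)\Big)\Big].
\]
For real $w$, we write $\var^w$ and $\cov^w$ for the variance and covariance under the tilted law.

\begin{definition}
Let $\kappa\ge1$ and $0<\delta\le1$. The vector $V$ is \emph{$(\kappa,\delta)$-robust} if $E\exp(\delta\sum_t\omega(V_t))<\infty$ and, for every real tilt with $\|w\|_\omega\le\delta$ and all real functions $s_1,\dots,s_n$ of finite norm,
\begin{equation}\label{robust}
\var^w\Big(\sum_t s_t(V_t)\Big)\le\kappa\sum_t\|s_t\|_\omega^2
\qquad\text{and}\qquad \max_t E^w\omega(V_t)\le\sqrt\kappa .
\end{equation}
\end{definition}

When $|V_t|\le1$, only the variance bound needs checking. A function of a sign $v$ has the form $c+hv$, with $|h|$ at most its supremum norm. For $V\in\{-1,1\}^n$, robustness therefore means exactly that
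\begin{equation}\label{signs}
\cov^h(V)\preceq\kappa I\qquad\text{for all }h\in[-\delta,\delta]^n,
\end{equation}
where $\cov^h$ refers to the law tilted by $e^{\langle h,V\rangle}$. We call $h$ an external field.

A polynomial on $\R^N$ has \emph{block degree at most $r$} if each of its monomials has degree at most $r$ in the coordinates of each block. For scalar variables, $r=1$ gives the multi-affine polynomials of any total degree. We view the derivative $D^kP(v)$ as a $k$-linear map, and $G,G_1,G_2,\dots$ denote independent standard Gaussian vectors in $\R^N$.

\begin{theorem}\label{main}
For each integer $r\ge1$ there is a constant $C_r$ with the following property. Let $V$ be $(\kappa,\delta)$-robust, and put
\[
\Lambda=\max\{\sqrt\kappa,\,1/\delta\},\qquad L=C_r\Lambda .
\]
Let $P:\R^N\to\R^q$ be a polynomial of total degree at most $d$ and block degree at most $r$. Then for every convex function $\Phi:\R^q\to\R$,
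\begin{equation}\label{compare}
E\,\Phi\big(P(V)-EP(V)\big)\le E\,\Phi\Big(\sum_{k=1}^d L^k\,\big(E D^kP(V)\big)[G_1,\dots,G_k]\Big).
\end{equation}
\end{theorem}

Both sides of \eqref{compare} are well defined in $(-\infty,\infty]$, because $\Phi$ has an affine minorant and its arguments are integrable. The constant $L$ does not depend on $n$, $N$, $q$ or $d$. Since $\Phi$ can be a power of any norm, the theorem covers matrix-valued polynomials and maxima over families of polynomials.

To state the scalar consequences, recall the norms of \cite{Lat}. For a $k$-indexed array $T$ and a partition $\mathcal J$ of $\{1,\dots,k\}$, the norm $\|T\|_{\mathcal J}$ is the supremum of $\sum_{\mathbf i}T_{\mathbf i}\prod_{J\in\mathcal J}x^{(J)}_{\mathbf i_J}$ over arrays $x^{(J)}$ of Euclidean norm at most one.

\begin{corollary}\label{cor}
Let $V$ be $(\kappa,\delta)$-robust, and write $\bar V=V-EV$.
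\begin{enumerate}[label=(\roman*)]
\item Let $L=C_2\Lambda$. For every $u\in\R^N$, every symmetric matrix $A$ and every $p>0$,
\begin{gather*}
\Pr\big(|\langle u,\bar V\rangle|>L|u|\sqrt{2p}\big)\le2e^{-p},\\
\Pr\Big(\big|\bar V^TA\bar V-E\,\bar V^TA\bar V\big|>3L^2\big(\sqrt p\,\|A\|_{\HS}+p\|A\|\big)\Big)\le2e^{-p}.
\end{gather*}
\item For every real polynomial $P$ of degree at most $d$ and every $p\ge2$,
\[
\big(E|P(V)-EP(V)|^p\big)^{1/p}\le C'_d\sum_{k=1}^d\Lambda^k\sum_{\mathcal J}p^{|\mathcal J|/2}\,\|ED^kP(V)\|_{\mathcal J},
\]
where $\mathcal J$ runs over the partitions of $\{1,\dots,k\}$ and $C'_d$ depends only on $d$.
\end{enumerate}
\end{corollary}

The second theorem replaces the variance bound by a qualitative condition.

\begin{theorem}\label{zerofree}
Let $|V_t|\le1$ for all $t$, and let $0<\rho\le2$. Suppose that $\Xi(w)\ne0$ for every complex tilt with $\|w\|_\omega\le\rho$. Then $V$ is $(16/\rho^2,\rho/4)$-robust. Hence Theorem~\ref{main} and Corollary~\ref{cor} hold with $\Lambda=4/\rho$.
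\end{theorem}

\begin{remark}[\textbf{Method and its sources}]
Adding Gaussian noise to a spin system gives a density whose logarithmic Hessian involves a tilted covariance. Bauerschmidt and Bodineau \cite{BB} used this to obtain a log-concave law; see also \cite{BD}. The tilt is proportional to the noisy observation, so that argument needs fields of every size. The new step here is to replace Gaussian noise by a noise with the same first $r$ moments whose tilts are always small. Unbiased noise with a bounded likelihood ratio is familiar from local privacy \cite{DJW}, and matching Gaussian moments by a compactly supported correction is used in \cite{DKS}. Lemma~\ref{lemlc} combines known arguments from \cite{Caf,Pis,AW}; see also \cite{ALM}. The passage from zeros to covariances in Lemma~\ref{lemcx} and Theorem~\ref{zerofree} follows an idea of \cite{AASV,CLVb}.
\end{remark}

\begin{remark}[\textbf{Necessity of the assumption}]
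If $V$ is $(\kappa,\delta)$-robust, then it is $(\kappa,\delta/2)$-robust under every real tilt of size at most $\delta/2$. So \eqref{compare} holds under all these tilts, with $2L$ in place of $L$. Conversely, let $V\in\{-1,1\}^n$ satisfy \eqref{compare} with a constant $L\ge1$ under every field in $[-\delta,\delta]^n$. Taking $P$ linear and $\Phi(x)=x^2$ gives \eqref{signs} with $\kappa=L^2$. Thus, for signs and up to constants, a covariance bound on a cube of fields is \emph{equivalent} to Gaussian comparison in all degrees on a cube of fields.
\end{remark}

\begin{remark}[\textbf{Tails and constants}]
Independent variables with $Ee^{|V_t|^2}\le2$ remain independent under tilts. They are $(\kappa,1/2)$-robust for an absolute $\kappa$, so Corollary~\ref{cor} contains the sub-Gaussian inequalities of \cite{RV,AW}. Heavier tails are excluded by the definition, as they must be for Corollary~\ref{cor}(i) to hold. The power of $\delta$ in $\Lambda$ cannot be improved (Section~\ref{sectoy}). We have not tried to make $C_r$ small.
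\end{remark}

The proof of Theorem~\ref{main} rests on two lemmas. The first constructs the noisy copy of $V$. For a polynomial $R$, write $(HR)(y)=E\,R(y+G)$. Let $B_r\ge1$ be the constant of Proposition~\ref{propmatch} in the Appendix.

\begin{lemma}\label{lemcopy}
Let $V$ be $(\kappa,\delta)$-robust, and put $\eta=1/(6B_r\Lambda)$. On an extension of the probability space there is a random vector $Z\in\R^N$ such that
\begin{enumerate}[label=(\roman*)]
\item $E[R(Z)\mid V]=(HR)(\eta V)$ for every polynomial $R$ of block degree at most $r$;
\item $Z$ has a density $e^{-U}$, where $U$ is twice continuously differentiable and $\nabla^2U\succeq\frac12I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi_m$ be the standard Gaussian density on $\R^m$. Proposition~\ref{propmatch} supplies smooth functions $q_s$, $s\ge0$, with two properties. The function $e^{q_s}\varphi_1$ is a probability density with the same first $r$ moments as $\mathrm N(s,1)$, and $|q_s|$, $|q_s'|$ and $|q_s''|$ are at most $B_r(s+s^2)$. For $z,v\in\R^m$ put
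\[
\psi(z,v)=q_{\eta|v|}\big(\langle z,v\rangle/|v|\big),\qquad \psi(z,0)=0 .
\]
Take an orthonormal basis whose first vector is $v/|v|$. In this basis $e^{\psi(z,v)}\varphi_m(z)$ is the product of $e^{q_{\eta|v|}}\varphi_1$ and $m-1$ standard Gaussian densities. It is therefore a probability density in $z$, and its moments of order at most $r$ are those of $\mathrm N(\eta v,I)$.

Given $V$, draw $Z_1,\dots,Z_n$ independently, with $Z_t$ having density $e^{\psi(\cdot,V_t)}\varphi_{m_t}$. Conditional independence gives (i) for monomials, and linearity gives it in general.

For (ii), put $\varepsilon=2B_r\eta=1/(3\Lambda)$. Since $\eta\le1$, we have $B_r(\eta|v|+\eta^2|v|^2)\le\varepsilon\,\omega(v)$. Hence, for all $z$ and $v$,
\begin{equation}\label{psibounds}
|\psi(z,v)|\le\varepsilon\,\omega(v),\qquad|\nabla_z\psi(z,v)|\le\varepsilon\,\omega(v),\qquad\|\nabla_z^2\psi(z,v)\|\le\varepsilon\,\omega(v).
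\end{equation}
For $z=(z_1,\dots,z_n)$, let $w^z$ be the tilt with components $\psi(z_t,\cdot)$. Its size is at most $\varepsilon\le\delta/3$, \emph{whatever the value of $z$}. The density of $Z$ is $\varphi_N(z)\,\Xi(w^z)$.

By \eqref{psibounds} and the finiteness of $E\exp(\delta\sum_t\omega(V_t))$, we may differentiate $\Xi(w^z)$ twice under the expectation, and the derivatives are continuous. For $u=(u_1,\dots,u_n)\in\R^N$ this gives
\[
u^T\big(\nabla^2_z\log\Xi(w^z)\big)u
=\var^{w^z}\Big(\sum_t\langle u_t,\nabla_z\psi(z_t,V_t)\rangle\Big)+\sum_tE^{w^z}\big[u_t^T\,\nabla_z^2\psi(z_t,V_t)\,u_t\big].
\]
The $t$th summand inside the variance is a function of $V_t$ with norm at most $\varepsilon|u_t|$. By \eqref{robust} and \eqref{psibounds}, the right side is at most
\[
(\kappa\varepsilon^2+\sqrt\kappa\,\varepsilon)|u|^2\le\big(\tfrac19+\tfrac13\big)|u|^2\le\tfrac12|u|^2 .
\]
Since $U(z)=\frac12|z|^2-\log\Xi(w^z)$ up to an additive constant, (ii) follows.
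\end{proof}

The second lemma proves the comparison for strongly log-concave vectors.

\begin{lemma}\label{lemlc}
Let $Z$ satisfy Lemma~\ref{lemcopy}(ii). For every polynomial $R:\R^N\to\R^q$ of degree at most $d$ and every convex $\Phi$,
\[
E\,\Phi\big(R(Z)-ER(Z)\big)\le E\,\Phi\Big(\sum_{k=1}^d3^k\big(ED^kR(Z)\big)[G_1,\dots,G_k]\Big).
\]
\end{lemma}

\begin{proof}
Caffarelli's theorem \cite{Caf} states that a probability density $e^{-U}$ with $\nabla^2U\succeq cI$ is the image of the standard Gaussian law under a $c^{-1/2}$-Lipschitz map. So we may take $Z=S(G)$, where $S$ is $\sqrt2$-Lipschitz.

Let $G'$ be an independent copy of $G$. Put $G_\theta=G\sin\theta+G'\cos\theta$ and $G'_\theta=G\cos\theta-G'\sin\theta$, so that $(G_\theta,G_\theta')$ has the law of $(G,G')$. By Rademacher's and Fubini's theorems, almost surely $S$ is differentiable at $G_\theta$ for almost every $\theta$. The map $\theta\mapsto R(S(G_\theta))$ is absolutely continuous, and hence
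\[
R(S(G))-R(S(G'))=\int_0^{\pi/2}DR(S(G_\theta))\big[DS(G_\theta)G_\theta'\big]\,d\theta .
\]
Jensen's inequality, first for $G'$ and then for $\theta$, gives
\[
E\,\Phi\big(R(Z)-ER(Z)\big)\le E\,\Phi\Big(DR(S(G))\big[\tfrac\pi2DS(G)G'\big]\Big).
\]
Given $G$, the vector $\frac\pi2DS(G)G'$ is centred Gaussian with covariance at most $\frac{\pi^2}2I\preceq9I$. Add a conditionally independent centred Gaussian vector that brings the covariance up to $9I$. Another use of Jensen's inequality yields
\begin{equation}\label{onestep}
E\,\Phi\big(R(Z)-ER(Z)\big)\le E\,\Phi\big(3\,DR(Z)[G_1]\big),
\end{equation}
with $G_1$ independent of $Z$.

To iterate, write $T_k(z)=3^kD^kR(z)[G_1,\dots,G_k]$, and let $\bar T_k$ be the expectation of $T_k(Z)$ over $Z$ alone. Condition on $G_1,\dots,G_k$, and apply \eqref{onestep} to the polynomial $T_k$ and the convex function $\Phi(\bar T_1+\dots+\bar T_k+\cdot\,)$. This gives
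\[
E\,\Phi\big(\bar T_1+\dots+\bar T_{k-1}+T_k(Z)\big)\le E\,\Phi\big(\bar T_1+\dots+\bar T_k+T_{k+1}(Z)\big).
\]
Combine \eqref{onestep} with these inequalities for $k=1,\dots,d$, and note that $T_{d+1}=0$.
\end{proof}

It remains to write $P(V)$ as the conditional expectation of a polynomial in $Z$.

\begin{proof}[Proof of Theorem~\ref{main}]
Consider the polynomials of total degree at most $d$ and block degree at most $r$. The operator $H$ maps this space into itself and commutes with differentiation. It is invertible on the space, because $H-I$ lowers the total degree. Let $R$ be the member of the space with $(HR)(y)=P(y/\eta)$.

The partial derivatives of $R$ also have block degree at most $r$. Lemma~\ref{lemcopy}(i) therefore gives
\[
E[R(Z)\mid V]=P(V),\qquad E[D^kR(Z)\mid V]=(D^kHR)(\eta V)=\eta^{-k}D^kP(V).
\]
By the conditional Jensen inequality and Lemma~\ref{lemlc},
\[
E\,\Phi\big(P(V)-EP(V)\big)\le E\,\Phi\big(R(Z)-ER(Z)\big)\le E\,\Phi\Big(\sum_{k=1}^d(3/\eta)^k\big(ED^kP(V)\big)[G_1,\dots,G_k]\Big).
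\]
This is \eqref{compare} with $C_r=18B_r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (i), take $r=2$ and $\Phi(x)=e^{\theta x}$. A linear $P$ gives $Ee^{\theta\langle u,\bar V\rangle}\le e^{\theta^2L^2|u|^2/2}$, which proves the first bound. Now let $P(v)=(v-EV)^TA(v-EV)$. Then $EDP(V)=0$, and the chaos in \eqref{compare} is $2L^2G_1^TAG_2$. If $\lambda_i$ are the eigenvalues of $A$ and $2L^2\|A\||\theta|<1$, then
\[
\log Ee^{\theta(P(V)-EP(V))}\le-\frac12\sum_i\log\big(1-4\theta^2L^4\lambda_i^2\big)\le\frac{\theta^2\cdot4L^4\|A\|_{\HS}^2}{2(1-2L^2\|A\||\theta|)} .
\]
A bound of the form $\theta^2v/(2(1-c|\theta|))$ implies that each tail beyond $\sqrt{2vp}+cp$ has probability at most $e^{-p}$ \cite[Section 2.4]{BLM}. This proves the second bound.

For (ii), take $r=d$ and $\Phi(x)=|x|^p$, and use Minkowski's inequality. Lata{\l}a's theorem \cite{Lat} bounds the $L^p$ norm of $T[G_1,\dots,G_k]$ by $\sum_{\mathcal J}p^{|\mathcal J|/2}\|T\|_{\mathcal J}$, up to a factor that depends only on $k$.
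\end{proof}

We turn to Theorem~\ref{zerofree}. The following criterion will also be used for Markov chains.

\begin{lemma}\label{lemcx}
Let $0<\delta\le1$ and $M\ge1$, and let $E\exp(3\delta\sum_t\omega(V_t))<\infty$. Suppose that every complex tilt with $\|w\|_\omega\le2\delta$ satisfies $\Xi(w)\ne0$ and
\[
|E^ws(V_t)|\le M\|s\|_\omega\qquad\text{for all $t$ and all real $s$ of finite norm.}
\]
Then $V$ is $(\max\{M^2,M/\delta\},\delta)$-robust.
\end{lemma}

\begin{proof}
Taking $s=\omega$ gives the second inequality in \eqref{robust}. For the first, fix a real tilt $w$ of size at most $\delta$ and real functions with $\|s_t\|_\omega\le1$. Put $c_{tj}=\cov^w(s_t(V_t),s_j(V_j))$.

Fix $t$, and let $w'$ be the tilt with components $\operatorname{sign}(c_{tj})s_j$. The function $\zeta\mapsto E^{w+\zeta w'}s_t(V_t)$ is holomorphic and bounded by $M$ on $|\zeta|<\delta$. Its derivative at zero is $\sum_j|c_{tj}|$, so Cauchy's estimate gives $\sum_j|c_{tj}|\le M/\delta$. The norm of a symmetric matrix is at most its largest absolute row sum. Hence $\var^w(\sum_tu_ts_t(V_t))\le(M/\delta)|u|^2$ for all $u\in\R^n$, which is the required bound.
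\end{proof}

\begin{proof}[Proof of Theorem~\ref{zerofree}]
Put $\delta=\rho/4\le1/2$. Let $\|w\|_\omega\le2\delta$, $|s|\le1$ and $|\zeta|\le\delta$. Since $|\log(1+\zeta s)|\le2\delta$, adding $\log(1+\zeta s)$ to $w_t$ gives a tilt of size at most $\rho$. Its partition function is
\[
\Xi(w)\big(1+\zeta E^ws(V_t)\big).
\]
This is nonzero for every complex $|\zeta|\le\delta$, which forces $|E^ws(V_t)|<1/\delta$. Now apply Lemma~\ref{lemcx} with $M=1/\delta$.
\end{proof}

\section{Illustration}\label{secill}

We first test the assumptions on two toy examples. We then apply the theorems to laws with no time structure, and finally return to MCMC.

\subsection{Toy examples: a hidden sign and a hidden scale}\label{sectoy}

Fix $d\ge2$, and let $\xi$ be a uniform sign. Given $\xi$, draw $m$ independent groups of $d$ signs, each uniform among the sign vectors with product $\xi$. Let $V\in\{-1,1\}^{md}$ collect these signs, and let $P$ be the sum of the $m$ group products. Then $P$ is multi-affine and $P(V)=m\xi$. Also $ED^kP(V)=0$ for $1\le k<d$, and $D^dP$ has $m\,d!$ nonzero entries, all equal to one. With $\Phi(x)=x^2$, inequality \eqref{compare} therefore requires
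\begin{equation}\label{toy}
m^2\le L^{2d}\,m\,d! .
\end{equation}
Since $\cov(V)=I$ for every $m$, a covariance bound without tilts cannot suffice.

Now apply a field $h\in[-\delta,\delta]^{md}$, and put $\theta_i=\tanh h_i$. Let $\Theta$ be the product of the $\theta_i$ over one group, and let $\Theta_i$ be the same product with the factor $i$ omitted. Given $\xi$, the groups remain independent, and this group has partition function $(1+\xi\Theta)\prod_i\cosh h_i$. The conditional means of $V_i$ for the two values of $\xi$ thus differ by
\[
\frac{2(1-\theta_i^2)|\Theta_i|}{1-\Theta^2}\le2\delta^{d-1}.
\]
The conditional variance of $\langle u,V\rangle$ is at most $d|u|^2$. By the law of total variance, $\cov^h(V)\preceq(d+md\,\delta^{2d-2})I$.

Let $1/\delta$ be an integer and take $m=\delta^{-(2d-2)}$. Then $V$ is $(2d,\delta)$-robust, while \eqref{toy} gives $L\ge d^{-1/2}\delta^{-1+1/d}$. As $d$ is arbitrary, Theorem~\ref{main} cannot hold with $L=C(\kappa)\delta^{-\alpha}$ for any $\alpha<1$, even when $r=1$.

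The second example explains why \eqref{robust} involves nonlinear functions. Let $V_t=\chi\epsilon_t$, where the $\epsilon_t$ are independent uniform signs and $\chi$ is an independent uniform variable on $\{0,1\}$. Under any field $h\in\R^n$, with $\theta_t=\tanh h_t$, the probability that $\chi=0$ is
\[
\Big(1+\prod_t\cosh h_t\Big)^{-1}\le e^{-|\theta|^2/2}.
\]
Hence $\cov^h(V)\preceq I+e^{-|\theta|^2/2}\theta\theta^T\preceq2I$. The sequence is stationary and uncorrelated, and its batch means estimator has mean $1/2$. But the estimator is zero with probability at least $1/2$, however many batches are used. So \eqref{signs} is not sufficient for variables that take three values.

\subsection{Spin systems and random subsets}

The ferromagnetic Ising model is the law on $\{-1,1\}^n$ proportional to
\[
\exp\Big(\sum_{i<j}J_{ij}v_iv_j+\sum_ih_iv_i\Big),\qquad J_{ij}\ge0 .
\]
We place no restriction on the size or the pattern of the couplings. A random subset of a finite set is encoded by the signs that indicate membership.

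\begin{corollary}\label{spins}
Theorem~\ref{main} and Corollary~\ref{cor} hold for the following laws on $\{-1,1\}^n$.
\begin{enumerate}[label=(\roman*)]
\item A ferromagnetic Ising model with $h_i\ge h_*>0$ for all $i$, with $\Lambda=8\max\{1,1/h_*\}$.
\item A ferromagnetic Ising model with arbitrary real fields, with $\Lambda=\sqrt{\kappa_0}$. Here $\kappa_0$ is the largest eigenvalue of the covariance matrix of the same model at zero field.
\item A law whose pairwise covariances are nonpositive under every field in $[-\delta,\delta]^n$, with $\Lambda=\max\{\sqrt2,1/\delta\}$. In particular, $\Lambda=\sqrt2$ for every strongly Rayleigh measure.
\item A uniformly random basis of a matroid, with $\Lambda=2$.
\item The set of vertices left uncovered by a random matching of a finite graph, drawn with probability proportional to a product of nonnegative edge weights, with $\Lambda=8$.
\end{enumerate}
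\end{corollary}

\begin{proof}
(i) The Lee--Yang theorem \cite{LeeYang} states that the partition function is nonzero when every field has positive real part. A complex tilt of size $\rho$ changes each field by at most $\rho$ and contributes a nonzero constant factor. Apply Theorem~\ref{zerofree} with $\rho=\min\{h_*,1\}/2$.

(ii) Under any real fields, the entries of the covariance matrix are nonnegative by the FKG inequality \cite{FKG}. They are at most the corresponding entries at zero field by the inequality of Ding, Song and Sun \cite{DSS}; this combination is also used in \cite{BD}. The norm of a matrix with nonnegative entries is monotone in those entries. So \eqref{signs} holds with $\kappa=\kappa_0\ge1$ and $\delta=1$.

(iii) We may assume $\delta\le1$. Let $\Sigma=\cov^h(V)$, and let $\tilde u$ have coordinates $|u_i|$. The off-diagonal entries of $\Sigma$ are nonpositive, so
\[
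u^T\Sigma u\le2\sum_i\Sigma_{ii}u_i^2-\tilde u^T\Sigma\tilde u\le2|u|^2 .
\]
This observation appears in \cite{ES}. Strongly Rayleigh measures, which include uniform spanning trees, have nonpositive pairwise covariances under all fields \cite{BBL}.

(iv) The generating polynomial $g$ of the bases is log-concave on the positive orthant \cite{AOV}. Let $b$ be the $0$--$1$ indicator vector of the basis under positive weights $x$. The matrix $(x_ix_j\partial_i\partial_j\log g(x))$ equals $\cov(b)-\operatorname{diag}(Eb)$. Thus $\cov(b)\preceq I$, and \eqref{signs} holds with $\kappa=4$ and $\delta=1$.

(v) The Heilmann--Lieb theorem \cite{HL} states that the partition function is nonzero when the weights attached to uncovered vertices have positive real parts. Up to a nonzero factor, a tilt of size $1/2$ gives these vertices weights $e^{\zeta_i}$ with $|\zeta_i|\le1<\pi/2$. Apply Theorem~\ref{zerofree} with $\rho=1/2$.
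\end{proof}

Part (i) shows why small tilts matter. Take the Curie--Weiss model below its critical temperature, in a small positive field. The single-site Gibbs sampler has an exponentially small spectral gap \cite{BdH}, so it satisfies no dimension-free Poincar\'e or logarithmic Sobolev inequality. The tilt that cancels the field produces a covariance matrix with norm of order $n$, so hypotheses on fields of every size fail as well. Nevertheless, all polynomials obey the Gaussian bounds with a constant that depends only on $h_*$ and $r$.

In parts (ii)--(v) the covariance is bounded under all fields, and ordinary Gaussian noise could replace Proposition~\ref{propmatch}. Part (ii) is optimal up to the factor $C_r$ for \emph{every} ferromagnet at zero field, including critical ones, because linear polynomials force $L\ge\sqrt{\kappa_0}$.

\subsection{MCMC example: batch means without reversibility or stationarity}

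Let $(X_t)_{t\ge0}$ have transition kernel $K$, invariant distribution $\pi$ and initial distribution $\nu$. Let $f$ be $\pi$-integrable, and put $Y_t=f(X_t)-E_\pi f$. We assume that there are a measurable function $W\ge1$, an integer $\tau\ge1$ and a number $\beta>0$ such that, for all states $x$,
\begin{gather}
E_\pi W\le2,\qquad E_\nu W(X_0)\le2,\qquad\sup_{|g|\le W}|K^\tau g(x)-E_\pi g|\le\frac{W(x)}{100},\label{mix}\\
E_x\Big[\exp\Big(\frac1{\tau\beta^2}\sum_{t=1}^\tau Y_t^2\Big)W(X_\tau)\Big]\le6W(x).\label{tail}
\end{gather}
Thus $\tau$ is a mixing time and $\beta$ measures the size of $f$. Condition \eqref{mix} gives $K^\tau W\le2.01\,W$. So for bounded $f$, condition \eqref{tail} holds with any $\beta\ge\sup|f-E_\pi f|$.

Condition \eqref{mix} is a form of geometric ergodicity. Consider an irreducible, aperiodic, geometrically ergodic chain on a countably generated space. On an absorbing set of full measure there is a finite, $\pi$-integrable $W_0\ge1$ for which
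\[
\sup_x\ \sup_{|g|\le W_0}\frac{|K^mg(x)-E_\pi g|}{W_0(x)}\to0\qquad(m\to\infty)
\]
\cite[Chapters 15 and 16]{MT}. If $\nu$ is carried by this set and $E_\nu W_0(X_0)<\infty$, then \eqref{mix} holds with $W=1+W_0/M$ for some large $M$ and $\tau$. This includes $\nu=\pi$ and almost every fixed starting point.

\begin{corollary}\label{mcmc}
Assume \eqref{mix} and \eqref{tail}, and let $Y=(Y_1,\dots,Y_n)$. There is an absolute constant $C$ such that, for every symmetric matrix $A$ and every $p\ge1$,
\begin{equation}\label{mcquad}
\Pr\nolimits_\nu\Big(\big|Y^TAY-E_\pi Y^TAY\big|>C\tau\beta^2\big(\sqrt p\,\|A\|_{\HS}+p\|A\|\big)\Big)\le2e^{-p}.
\end{equation}
Moreover, for all $a\ge2$, $b\ge1$ and $p\ge1$,
\begin{equation}\label{mcbm}
\Pr\nolimits_\nu\Big(\big|\hat\sigma^2_{\BM,f}-\sigma_f^2\big|>C\tau\beta^2\Big(\sqrt{\frac pa}+\frac pa+\frac\tau b\Big)\Big)\le2e^{-p}.
\end{equation}
\end{corollary}

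\begin{proof}
For \eqref{mcquad}, pad $A$ with zeros so that $\tau$ divides $n$. By Proposition~\ref{propchain}, the blocks
\begin{equation}\label{blocks}
V_j=\frac{1}{\beta\sqrt\tau}\big(Y_{(j-1)\tau+1},\dots,Y_{j\tau}\big)
\end{equation}
are robust with absolute constants. Put $\mu=E_\nu Y$ and $\bar Y=Y-\mu$. Then
\[
Y^TAY-E_\nu Y^TAY=\big(\bar Y^TA\bar Y-E_\nu\bar Y^TA\bar Y\big)+2\langle A\mu,\bar Y\rangle .
\]
Proposition~\ref{propmom} gives
\[
|A\mu|\le C\beta\sqrt\tau\,\|A\|,\qquad|E_\nu Y^TAY-E_\pi Y^TAY|\le C\tau\beta^2\|A\|_{\HS}.
\]
Apply both bounds of Corollary~\ref{cor}(i) with $2p$ in place of $p$. Since $4e^{-2p}\le2e^{-p}$, this proves \eqref{mcquad}.

For $n=ab$, the estimator \eqref{bm} is $Y^TAY$, where $(a-1)A$ is an orthogonal projection of rank $a-1$. Hence $\|A\|_{\HS}^2=\|A\|=1/(a-1)$. Its stationary mean is $(av_b-v_n)/(a-1)$, where $v_m=m^{-1}\var_\pi(Y_1+\dots+Y_m)$. By Proposition~\ref{propmom},
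\[
|v_m-\sigma_f^2|\le\frac2m\sum_{\ell\ge1}\ell|\gamma_\ell|\le\frac{C\tau^2\beta^2}m .
\]
The stationary bias is therefore at most $C\tau^2\beta^2/b$, and \eqref{mcbm} follows.
\end{proof}

For a fixed chain, the bias term in \eqref{mcbm} is negligible when $\sqrt a/b\to0$, which is the condition of \cite{CBK}. Their limit theorem also shows that the order $\tau\beta^2/\sqrt a$ is attained by a slowly switching symmetric two-state chain. The two results are complementary. Inequality \eqref{mcbm} holds at every run length and confidence level, but it needs lighter tails and does not identify the limiting variance.

Both kinds of example considered in \cite{CBK} are covered. The original three-block Gibbs sampler for the Bayesian lasso is geometrically ergodic \cite{KH}, so \eqref{mcbm} applies to its bounded functions without passing to a reversible version. For the normal Gibbs chain $X_{t+1}=X_t/2+\mathrm N(0,3/8)$, take $W_0(x)=e^{x^2/2}$. Then
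\[
KW_0(x)=\sqrt{8/5}\;e^{x^2/5},\qquad E_x\big[e^{3X_1^2/10}W_0(X_1)\big]=\sqrt{5/2}\;W_0(x).
\]
The first identity is a drift condition, and it gives \eqref{mix} from any fixed starting point. Iterating the second and applying H\"older's inequality gives \eqref{tail}, for large enough $\beta$, for every measurable $f$ of at most linear growth.

\appendix
\section{Proofs of Results used in Lemma~\ref{lemcopy} and Corollary~\ref{mcmc}}

The log-likelihood ratio of $\mathrm N(s,1)$ to $\mathrm N(0,1)$ is $sx-s^2/2$, which is unbounded in $x$. The first proposition truncates it and then repairs the moments. Write $\varphi=\varphi_1$.

\begin{proposition}\label{propmatch}
For each $r\ge1$ there are a constant $B_r\ge1$ and a continuous function $(s,x)\mapsto q_s(x)$ on $[0,\infty)\times\R$, smooth in $x$, such that
\begin{enumerate}[label=(\roman*)]
\item $\int Q(x)e^{q_s(x)}\varphi(x)\,dx=\int Q(x)\varphi(x-s)\,dx$ for every polynomial $Q$ of degree at most $r$;
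\item $|q_s(x)|$, $|q_s'(x)|$ and $|q_s''(x)|$ are at most $B_r(s+s^2)$ for all $s$ and $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a smooth odd function $T$ with $T(x)=x$ on $[-1,1]$, $0\le T'\le1$, $|T|\le2$ and $T''$ bounded. Monomials are linearly independent on $(-1,1)$. So there are smooth functions $\chi_0,\dots,\chi_r$, supported in $[-1,1]$, with
\[
\int y^j\chi_k(y)\varphi(y)\,dy=\mathbf 1\{j=k\},\qquad0\le j,k\le r .
\]
Let $R_0\ge1$ be a constant to be chosen, put $R_s=R_0+2s$, and define
\[
g_s(x)=\exp\big(sR_sT(x/R_s)-s^2/2\big),\qquad
c_k(s)=\int(x-s)^k\big(\varphi(x-s)-g_s(x)\varphi(x)\big)\,dx .
\]

We first bound $c_k(s)$. Its integrand vanishes for $|x|\le R_s$. Elsewhere $R_sT(x/R_s)$ lies between $0$ and $x$, so the mean value theorem gives
\[
|\varphi(x-s)-g_s(x)\varphi(x)|\le s|x|\,e^{s|x|-s^2/2}\varphi(x)=s|x|\,\varphi(|x|-s).
\]
Substitute $y=|x|-s\ge R_0+s$. Then $|x|\le2y$, $|x-s|\le3y$ and $s\le y\min\{s,1\}$. It follows that
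\[
|c_k(s)|\le4\cdot3^r\min\{s,1\}\int_{R_0}^\infty y^{r+2}\varphi(y)\,dy,\qquad0\le k\le r .
\]

Put $e_s(x)=\sum_{k=0}^rc_k(s)\chi_k(x-s)$. Choose $R_0$, depending only on $r$, so large that $|e_s|$, $|e_s'|$ and $|e_s''|$ are at most $\frac12\min\{s,1\}$. Define
\[
q_s=\log g_s+\log(1+e_s).
\]
This is jointly continuous, since each $c_k$ is continuous by dominated convergence.

On the support of $e_s$ we have $|x|\le s+1\le R_s$, and hence $g_s(x)\varphi(x)=\varphi(x-s)$ there. For $0\le j\le r$, it follows that
\[
\int(x-s)^je^{q_s(x)}\varphi(x)\,dx=\int(x-s)^jg_s(x)\varphi(x)\,dx+c_j(s)=\int(x-s)^j\varphi(x-s)\,dx .
\]
This proves (i). Finally, $1+e_s\ge\frac12$ gives
\[
|q_s|\le2sR_s+\tfrac12s^2+s,\qquad|q_s'|\le2s,\qquad|q_s''|\le s\sup|T''|+2s,
\]
which proves (ii).
\end{proof}

In the next two propositions we assume \eqref{mix} and \eqref{tail}, and $V_1,\dots,V_J$ are the blocks \eqref{blocks}. We work in the space of complex measurable functions with norm $|g|_W=\sup|g|/W$. The norm $\|\cdot\|$ of an operator or a linear functional refers to this space.

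Let $\Pi g=(E_\pi g)1$. The supremum in \eqref{mix} is a weighted total variation norm, so it is the same for real and complex $g$. Thus \eqref{mix} says that the functionals $\pi$ and $\nu$ have norm at most $2$ and that $\|K^\tau-\Pi\|\le1/100$.

\begin{proposition}\label{propchain}
Under the initial distribution $\nu$, the vector $(V_1,\dots,V_J)$ is $(\kappa,\delta)$-robust for absolute constants $\kappa$ and $\delta$.
\end{proposition}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lemcx} with $\delta=1/3600$. For a function $\phi$ of one block, define the operator $\mathcal M[\phi]g(x)=E_x[\phi(V_1)g(X_\tau)]$. By the Markov property and \eqref{tail},
\[
E_\nu\prod_j\phi_j(V_j)=\nu\mathcal M[\phi_1]\cdots\mathcal M[\phi_J]1,\qquad\|\mathcal M[\phi]\|\le6\sup_v|\phi(v)|e^{-|v|^2}.
\]
We shall use the inequalities $\omega e^{\omega/2}\le e^\omega\le3e^{|v|^2}$. They show first that $E_\nu\exp(\sum_j\omega(V_j))<\infty$.

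Let $w$ be a complex tilt of size at most $2\delta$. Then $|e^{w_j}-1|\le2\delta\omega e^{\omega/2}$, and so
\[
\|\mathcal M[e^{w_j}]-K^\tau\|\le36\delta=\frac1{100},\qquad\|\mathcal M[se^{w_j}]\|\le18\|s\|_\omega .
\]
Hence $\mathcal M_j:=\mathcal M[e^{w_j}]=\Pi+\mathcal E_j$, with $\|\mathcal E_j\|\le1/50$.

Call a functional $\alpha$ \emph{good} if $\alpha1=1$ and $\|\alpha\|\le3$. The functional $\nu$ is good. If $\alpha$ is good, then $\alpha\mathcal M_j=\pi+\alpha\mathcal E_j$ has norm at most $2.06$, and its value at $1$ has modulus at least $0.94$. So $\alpha\mathcal M_j$ is a nonzero multiple of a good functional.

Similarly, call a function $g$ \emph{good} if $\pi g=1$ and $|g|_W\le2$. The function $1$ is good. If $g$ is good, then $\mathcal M_jg=1+\mathcal E_jg$ has norm at most $1.04$, and $|\pi\mathcal M_jg|\ge0.92$. So $\mathcal M_jg$ is a nonzero multiple of a good function.

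Fix $j$. By induction, $\nu\mathcal M_1\cdots\mathcal M_{j-1}$ and $\mathcal M_{j+1}\cdots\mathcal M_J1$ are nonzero multiples of a good functional $\alpha$ and a good function $g$. Since $|\alpha\mathcal M_jg|=|1+\alpha\mathcal E_jg|\ge0.88$, we obtain $\Xi(w)\ne0$ and
\[
|E^ws(V_j)|=\frac{|\alpha\mathcal M[se^{w_j}]g|}{|\alpha\mathcal M_jg|}\le\frac{3\cdot18\cdot2}{0.88}\,\|s\|_\omega\le125\,\|s\|_\omega .
\]
Lemma~\ref{lemcx} now applies with $M=125$.
\end{proof}

\begin{proposition}\label{propmom}
Let $Y=(Y_1,\dots,Y_{J\tau})$. For an absolute constant $C$,
\[
|E_\nu Y|\le C\beta\sqrt\tau,\qquad\|E_\nu YY^T-E_\pi YY^T\|_{\HS}\le C\tau\beta^2,\qquad\sum_{\ell\ge1}\ell|\gamma_\ell|\le C\tau^2\beta^2 .
\]
\end{proposition}

\begin{proof}
Put $\vartheta=1/100$. For $k\ge1$, the operator $K^{k\tau}-\Pi=(K^\tau-\Pi)^k$ has norm at most $\vartheta^k$. Taking inner products with unit vectors extends this bound to functions with values in a Euclidean space.

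Let $g(x)=E_xV_1$. Then $\pi g=0$, and \eqref{tail} gives $|g|\le6W$. Hence $|K^{k\tau}g|\le6\vartheta^kW$ for all $k\ge0$. In particular $|E_\nu V_j|\le12\vartheta^{j-1}$, which proves the first bound.

Next let $\Gamma_k(x)=E_x[V_1V_{1+k}^T]$. By \eqref{tail}, $\|\Gamma_0\|_{\HS}\le6W$. For $k\ge1$, the Markov property gives
\[
\|\Gamma_k(x)\|_{\HS}\le E_x\big[|V_1|\cdot6\vartheta^{k-1}W(X_\tau)\big]\le36\,\vartheta^{k-1}W(x).
\]
The matrix $E_\nu V_jV_{j+k}^T-E_\pi V_jV_{j+k}^T=(\nu K^{(j-1)\tau}-\pi)\Gamma_k$ therefore has Hilbert--Schmidt norm at most $C\vartheta^{j+k}$. Summing over $j\ge1$ and $k\ge0$ proves the second bound.

Finally, the $\tau\times\tau$ matrix $\pi\Gamma_k$ has entries $\gamma_{|k\tau+j-i|}/(\tau\beta^2)$. The sum of their absolute values is at most $\tau\|\pi\Gamma_k\|_{\HS}\le C\tau\vartheta^k$. For each $i\in\{1,\dots,\tau\}$, every lag $\ell\ge1$ can be written as $k\tau+j-i$ with $k\ge0$ and $1\le j\le\tau$, and then $\ell\le(k+1)\tau$. Hence
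\[
\tau\sum_{\ell\ge1}\ell|\gamma_\ell|\le\tau\beta^2\sum_{k\ge0}(k+1)\tau\cdot C\tau\vartheta^k\le C\tau^3\beta^2,
\]
which is the third bound.
\end{proof}

\end{document}
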